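# A Short Proof of the Bertail–Clémençon Tail Bounds for Functionals of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a positive recurrent Markov chain with an accessible atom, and a function whose sums over regeneration blocks are centered and square integrable. Bertail and Clémençon bounded the tail of the sum over the blocks completed by time $n$, in Bennett and Bernstein form, in terms of truncated variances (assumed nonzero). We derive their bounds from the maximal inequality for nonnegative supermartingales and a convexity argument that absorbs the truncation bias. The prefactor is explicit and tends to one as the truncation level grows. No second moment of the return time is needed. The statement we prove corrects that of the 2007 preprint in two places: a factor $1/n$ is restored, and the prefactor must be allowed to depend on the untruncated block variance. Examples show that both corrections are necessary.

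*AMS subject classification:* Primary 60E15; Secondary 60J05, 60K05.

*Keywords and phrases:* Markov chain, regeneration, Bennett inequality, maximal inequality, truncation.

## 1 Introduction

Let $X=(X_n)_{n\in\mathbb N}$ be a positive recurrent Markov chain on $(E,\mathcal E)$ with an accessible atom $A$, so that all points of $A$ have the same transition law. A chain satisfying a one-step minorization condition acquires such an atom by Nummelin's splitting [17]. The visits to $A$ cut the path into i.i.d. blocks. Apart from two boundary terms, a sum $\sum_{i\le n}f(X_i)$ is therefore a sum of i.i.d. block sums. The number of terms, however, is random and depends on the blocks.

Bertail and Clémençon [6] bound the tail of this random sum under second moment assumptions. They partition the probability space according to the regeneration times and estimate each piece by an Esscher transform and a local limit theorem for bivariate lattice vectors. They then sum the estimates. Our purpose is to prove their theorem without any of these steps.

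Tail bounds for Markov chains have also been obtained by martingale [12], spectral [14] and transportation [16] methods. Within the regenerative approach, Clémençon [7] and Douc, Guillin and Moulines [8] treat bounded functions through the Fuk–Nagaev inequality. Bernstein-type bounds under stronger integrability assumptions appear in [1, 2, 5, 13]. Banerjee and Alquier [3] recently obtained self-normalized bounds for bounded functions by stopping an exponential supermartingale built from truncated blocks.

Two of our ingredients are standard. One is the replacement of a random number of blocks by a maximum of partial sums, as in [1, 15]. The other is the exponential supermartingale of Bennett [4] and Freedman [10]. Together they give the maximal Fuk–Nagaev inequality [9, 11], which is the closest earlier result to our key lemma. That inequality involves a second moment truncated on one side only. This can be arbitrarily larger than the variance after symmetric truncation, which is the quantity in [6]. Symmetric truncation, in turn, creates a bias. What is new here, to our knowledge, is the short argument that absorbs this bias at the cost of a constant factor.

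Section 2 states the theorem and reduces it to a lemma on independent variables. Section 3 proves the lemma and gives the examples.

## 2 Tail Inequalities for Regenerative Markov Chains

We write $\mathbb P_\nu$ for the law of the chain with initial distribution $\nu$, and $\mathbb P_A$, $\mathbb E_A$, $\mathrm{Var}_A$, $\mathrm{Cov}_A$ when it starts in $A$. Put $m_+=\max(m,0)$ and

$$H(u)=(1+u)\log(1+u)-u,\qquad u\ge0 .$$

For comparison, we recall the maximal Fuk–Nagaev inequality [9, Corollary 2.3 and Remark 2.1]. If $\xi_1,\xi_2,\dots$ are i.i.d. and centered, $x,K,v>0$ and $v\ge N\,\mathbb E[\xi_1^2\mathbb I_{\{\xi_1\le K\}}]$, then

$$\mathbb P\Big(\max_{0\le k\le N}\sum_{j=1}^k\xi_j\ge x\Big)\le\exp\Big\{-\frac v{K^2}H\Big(\frac{Kx}v\Big)\Big\}+N\,\mathbb P(\xi_1>K).\tag{1}$$

We shall not use (1), but prove a counterpart in which $v$ only has to dominate $N\,\mathrm{Var}(\xi_1\mathbb I_{\{|\xi_1|\le K\}})$.

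### 2.1 The regenerative decomposition

Let $\tau_A=\tau_A(1)<\tau_A(2)<\cdots$ be the times $i\ge1$ at which $X_i\in A$, and let $l_n$ be the number of them in $\{1,\dots,n\}$. For measurable $f:E\to\mathbb R$, set

$$S_A(f)=\sum_{i=1}^{\tau_A}f(X_i),\qquad S_j(f)=\sum_{i=\tau_A(j)+1}^{\tau_A(j+1)}f(X_i),\quad j\ge1 .$$

Empty sums are zero. On $\{l_n\ge1\}$,

$$\sum_{i=1}^nf(X_i)=S_A(f)+\sum_{j=1}^{l_n-1}S_j(f)+\sum_{i=\tau_A(l_n)+1}^nf(X_i).\tag{2}$$

The theorem of [6] concerns the middle term. Since $l_n\le n$,

$$\sum_{j=1}^{l_n-1}S_j(f)\le\max_{0\le k\le n-1}\sum_{j=1}^kS_j(f)\qquad\text{on }\{\tau_A<\infty\}.\tag{3}$$

This is all we need to know about $l_n$.

### 2.2 Main result

For $M=(M_1,M_2)\in(0,\infty)^2$, let $\|M\|=(M_1^2+M_2^2)^{1/2}$ and

$$\tilde\sigma_f^2=\mathrm{Var}_A\big(S_A(f)\mathbb I_{\{|S_A(f)|\le M_1\}}\big),\qquad \tilde\sigma_A^2=\mathrm{Var}_A\big(\tau_A\mathbb I_{\{\tau_A\le M_2\}}\big).$$

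When both are positive, define as in [6]

$$\tilde\rho=\frac{\mathrm{Cov}_A\big(S_A(f)\mathbb I_{\{|S_A(f)|\le M_1\}},\,\tau_A\mathbb I_{\{\tau_A\le M_2\}}\big)}{\tilde\sigma_f\tilde\sigma_A},\qquad \tilde\sigma^2=\frac{\tilde\sigma_f^2\tilde\sigma_A^2}{\tilde\sigma_f^2+\tilde\sigma_A^2}.$$

**Theorem 1** *Let $X$ be a positive recurrent Markov chain with accessible atom $A$ and arbitrary initial distribution $\nu$. Suppose that $\mathbb E_A[S_A(f)]=0$ and $\sigma_f^2=\mathbb E_A[S_A(f)^2]<\infty$. Let $M$ be such that $\tilde\sigma_f>0$, and put*

$$C_M=\exp\Big\{\frac{\sigma_f^2-\tilde\sigma_f^2}{2\tilde\sigma_f^2}\Big\}.$$

*Then, for all $n\ge1$, $x>0$, $b\ge M_1$ and $v\ge n\tilde\sigma_f^2$,*

$$\mathbb P_\nu\Big(\sum_{j=1}^{l_n-1}S_j(f)\ge x\Big)\le C_M\exp\Big\{-\frac v{b^2}H\Big(\frac{bx}v\Big)\Big\}+(n-1)\,\mathbb P_A(|S_A(f)|>M_1).\tag{4}$$

*In particular, if also $\tilde\sigma_A>0$, the bounds of Bertail and Clémençon hold:*

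$$\mathbb P_\nu\Big(\sum_{j=1}^{l_n-1}S_j(f)\ge x\Big)\le C_M\exp\Big\{-\frac{n(1+|\tilde\rho|)\tilde\sigma^2}{2\|M\|^2}\,H\Big(\frac{\sqrt2\,\|M\|}{(1+|\tilde\rho|)\tilde\sigma\tilde\sigma_f}\,\frac xn\Big)\Big\}+R_n,\tag{5}$$

$$\mathbb P_\nu\Big(\sum_{j=1}^{l_n-1}S_j(f)\ge x\Big)\le C_M\exp\Big\{-\frac{x^2\,\tilde\sigma/\tilde\sigma_f}{2\big(n(1+|\tilde\rho|)\tilde\sigma\tilde\sigma_f+\sqrt2\,\|M\|x/3\big)}\Big\}+R_n,\tag{6}$$

*where $R_n=(n-1)\,\mathbb P_A(|S_A(f)|\ge M_1)+(n-1)\,\mathbb P_A(\tau_A\ge M_2)$.*

*Moreover, $C_M\to1$ as $M_1\to\infty$. For fixed $X$, $A$ and $f$, the inequalities also hold with a prefactor that does not depend on $M$.*

**Remark 1** (On the assumptions) The conditions $\mathbb E_A[\tau_A^2]<\infty$ and $n\ge\mathbb E_A[\tau_A]$ of [6] are not needed, and the prefactor of order $O(\|M\|^2)$ becomes $O(1)$. Positivity of $\tilde\sigma_f$ and $\tilde\sigma_A$ is implicit in [6], since $\tilde\rho$ is otherwise undefined.

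**Remark 2** (On two corrections) We follow the 2007 preprint of [6] and have not compared it with the journal version.

(a) In the text we used, the factor $1/n$ inside $H$ is missing from the statement of (5). It is present in display (14) of their proof, and the inequality is false without it.

(b) Their statement first allows $C_M$ to depend on $\sigma_f^2$, but later lists only $\mathbb E_A[\tau_A]$ and truncated variances. Dependence on $\sigma_f^2$ cannot be avoided, and it must be exponential. It does not show up in their proof because the truncated block sums are there taken to have nonpositive mean, which can fail for symmetric truncation.

Examples for both points are given in §3.3.

**Proof.** We first establish (4), then choose $b$ and $v$.

*Step 1: reduction to independent variables.* We use the following lemma, proved in §3.1.

**Lemma 2** (Maximal inequality under symmetric truncation) *Let $\xi_1,\xi_2,\dots$ be i.i.d. with mean zero and variance $\sigma^2<\infty$. Let $K>0$ be such that $s^2=\mathrm{Var}(\xi_1\mathbb I_{\{|\xi_1|\le K\}})>0$, and put $C=\exp\{(\sigma^2-s^2)/(2s^2)\}$. For every integer $N\ge0$ and all $x,v>0$ and $b\ge K$ with $v\ge Ns^2$,*

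$$\mathbb P\Big(\max_{0\le k\le N}\sum_{j=1}^k\xi_j\ge x\Big)\le C\exp\Big\{-\frac v{b^2}H\Big(\frac{bx}v\Big)\Big\}+N\,\mathbb P(|\xi_1|>K).\tag{7}$$

On $\{\tau_A=\infty\}$ the sum in (4) is empty, hence smaller than $x$. Given $\{\tau_A<\infty\}$, the strong Markov property shows that the $S_j(f)$ are i.i.d., with the law of $S_A(f)$ under $\mathbb P_A$. So (3) and Lemma 2, with $N=n-1$ and $K=M_1$, give (4).

*Step 2: choice of parameters.* Take

$$v=n(1+|\tilde\rho|)\,\tilde\sigma_f^2,\qquad b=\sqrt2\,\|M\|\,\tilde\sigma_f/\tilde\sigma .$$

These values are admissible because $\tilde\sigma\le\tilde\sigma_f$. They turn the exponential in (4) into that in (5), and the last term of (4) is at most $R_n$. The classical inequality $H(u)\ge u^2/(2+2u/3)$ gives $(v/b^2)H(bx/v)\ge x^2/(2(v+bx/3))$, which yields (6).

Finally, $\tilde\sigma_f^2\to\sigma_f^2$ as $M_1\to\infty$ by dominated convergence, so $C_M\to1$. The prefactor independent of $M$ is given in §3.2. $\square$

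## 3 Technical Details

### 3.1 Proof of Lemma 2

Put

$$Y_j=\xi_j\mathbb I_{\{|\xi_j|\le K\}},\qquad m=\mathbb E[Y_1],\qquad p=\mathbb P(\xi_1<-K),\qquad q=Np .$$

We may assume $q<1$, since otherwise (7) is trivial. The idea is that large negative values cannot increase the sum. Their share $q$ of the last term of (7) is therefore free to pay for the bias $m$.

*Step 1: truncation.* Since $\xi_1$ is centered, $m=-\mathbb E[\xi_1\mathbb I_{\{|\xi_1|>K\}}]\le\mathbb E[|\xi_1|\mathbb I_{\{\xi_1<-K\}}]$. By the Cauchy–Schwarz inequality,

$$m_+^2\le p\,\mathbb E[\xi_1^2\mathbb I_{\{|\xi_1|>K\}}]\le p(\sigma^2-s^2)=2ps^2\log C.\tag{8}$$

Let $Z_j=\min(Y_j-m,K)$. Then $Z_j\le b$, $\mathbb E[Z_j]\le0$ and $\mathbb E[Z_j^2]\le s^2$. Unless $\xi_j>K$, we have $\xi_j\le Y_j\le Z_j+m_+$. Hence the left side of (7) is at most

$$P+N\,\mathbb P(\xi_1>K),\qquad\text{where }P=\mathbb P\Big(\max_{0\le k\le N}\sum_{j=1}^kZ_j\ge x-Nm_+\Big).\tag{9}$$

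*Step 2: exponential bound.* For $t\ge0$, let

$$\phi(t)=\frac{e^{bt}-1-bt}{b^2}=\sum_{k\ge2}\frac{b^{k-2}t^k}{k!}.$$

The function $(e^y-1-y)/y^2=\int_0^1(1-r)e^{ry}\,dr$ is increasing on $\mathbb R$. Thus $e^{tZ_j}\le1+tZ_j+Z_j^2\phi(t)$, and $\mathbb E[e^{tZ_j}]\le e^{s^2\phi(t)}$. It follows that

$$W_k=\exp\Big\{t\sum_{j=1}^kZ_j-ks^2\phi(t)\Big\}$$

is a nonnegative supermartingale with $W_0=1$. Ville's maximal inequality [18] states that any such process satisfies $\mathbb P(\max_{k\le N}W_k\ge a)\le1/a$ for all $a>0$. Since $Ns^2\le v$, we get

$$P\le\exp\{-tx+tNm_++v\phi(t)\}\qquad\text{for all }t\ge0.\tag{10}$$

*Step 3: absorbing the bias.* Let $\lambda=b^{-1}\log(1+bx/v)$, so that $\lambda x-v\phi(\lambda)=(v/b^2)H(bx/v)$. The first term on the right of (7) is then

$$z=C\exp\{-\lambda x+v\phi(\lambda)\}.$$

By (8), the arithmetic–geometric mean inequality and $\lambda^2/2\le\phi(\lambda)$,

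$$\lambda Nm_+\le\lambda N\sqrt{2ps^2\log C}\le\tfrac12\lambda^2N^2ps^2+\log C\le qv\phi(\lambda)+\log C .$$

Now apply (10) with $t=(1-q)\lambda$. The series for $\phi$ shows that $\phi(t)\le(1-q)^2\phi(\lambda)$. Therefore

$$P\le\exp\Big\{(1-q)\big[-\lambda x+qv\phi(\lambda)+\log C+(1-q)v\phi(\lambda)\big]\Big\}=z^{1-q}.$$

By the weighted arithmetic–geometric mean inequality, $z^{1-q}\le(1-q)z+q\le z+q$. Inserting this in (9) gives (7). $\square$

### 3.2 A prefactor independent of the truncation level

The preceding proof works for any $C\ge1$ such that $m_+^2\le2ps^2\log C$. If $m\le0$, we can take $C=1$. If $m>0$, then $p>0$ by (8), and it suffices to bound $m^2/(ps^2)$ independently of $K$.

Since $\xi_1$ is centered and nonzero, we can fix $a,\beta>0$ with $\mathbb P(\xi_1<-a)\ge2\beta$. There are two cases.

- If $p\ge\beta$, note that $s^2\ge pm^2$, because $Y_1=0$ on $\{\xi_1<-K\}$. Hence $m^2/(ps^2)\le\beta^{-2}$.
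- If $p<\beta$, then $\mathbb P(Y_1<-a)\ge\beta$. As $m>0$, this gives $s^2\ge\beta a^2$, and (8) yields $m^2/(ps^2)\le\sigma^2/(\beta a^2)$.

So $C=\exp\{\frac12\max(\beta^{-2},\sigma^2/(\beta a^2))\}$ serves for every $K$. This proves the last assertion of Theorem 1.

### 3.3 Examples for Remark 2

Let $E=\mathbb R\times\{0,1\}$, $A=\mathbb R\times\{0\}$ and $f(y,i)=y$. From $A$, the chain moves to $(\xi,\varepsilon)$, where $\xi$ is drawn from a given centered law and $\varepsilon$ is an independent fair bit. From outside $A$, it moves to $(0,0)$. Start the chain in $A$.

Then $(S_A(f),\tau_A)$ has the law of $(\xi,1+\varepsilon)$. Also $l_n\ge\lfloor n/2\rfloor$, and $l_n$ is independent of the block sums. Take $M=(2,3)$, so that $\tilde\sigma_A^2=1/4$, $\tilde\rho=0$ and $\mathbb P_A(\tau_A\ge M_2)=0$.

*(a) The factor $1/n$.* Let $\xi=\pm1$ with equal probabilities, and let $x=1$. For $n\ge4$, the left side of (5) is the probability that a nonempty sum of fair signs is positive, which is at least $1/4$. Here $R_n=0$. Without the factor $1/n$, the right side would tend to zero as $n\to\infty$.

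*(b) The dependence on $\sigma_f^2$.* Let $n=2k+2$ with $k\ge1$, and let

$$\mathbb P(\xi=1)=\frac12,\qquad\mathbb P(\xi=-4n)=\frac1{8n},\qquad\mathbb P(\xi=0)=\frac12-\frac1{8n}.$$

Then $\sigma_f^2=2n+1/2$. The truncated block sum is a fair bit, so $M$, the law of $\tau_A$ and all truncated moments are independent of $n$.

Take $x=k/2$, so that $x\ge n/8$. With probability at least $1/2$, the first $k$ truncated block sums add up to at least $x$. With probability at least $7/8$, none of $S_1(f),\dots,S_{n-1}(f)$ is negative. Since $l_n-1\ge k$, the left side of (5) and (6) is at least $3/8$.

On the other hand, $R_n\le1/8$, and both exponential factors are at most $e^{-cn}$ for an absolute constant $c>0$. Any valid prefactor is therefore at least $e^{cn}/4$, which grows exponentially with $\sigma_f^2$.
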